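\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\title{Recovering a Compressible Environment from the Policy for One Random Goal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fully observed environment with $n$ states and $m$ actions, a deterministic optimal policy carries at most $n\log m$ bits, far fewer than the transition table. Theorems that extract a whole world model from actions have therefore assumed competence on many goals. We show that one random goal suffices when the environment can be described in $o(n)$ bits. Fix $m$ and the discount rate, and perturb any bounded state--action reward by Gaussian noise of fixed, arbitrarily small size. Then the simplest environment that explains an agent with vanishing regret approaches the true one, in a distance that is zero exactly when two environments have the same optimal actions for \emph{all} rewards. If the true environment has bounded degree and no unavoidable transitions, its transition probabilities are recovered in average total variation. The condition $o(n)$ is sharp. If transition rewards are also perturbed, an optimal policy recovers, in the same sense, every environment describable in $o(\sqrt n/\log^2 n)$ bits. For uniformly random state rewards, and deterministic environments with bounded in-degree and distinct successors, the optimal policy holds an $\Omega(1/\log n)$ fraction of the entropy of \emph{every} prior, up to an additive constant. An analogous bound holds for Kolmogorov complexity. Our extraction procedure knows the reward and is not computationally efficient.

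\vspace{1em}
\noindent\textbf{Keywords:} Reinforcement Learning, World Models, Occam's Razor, Algorithmic Information.
\end{abstract}

\section{Introduction}
\subsection{Can a single goal force a complete world model?}

A capable agent is often assumed to carry a model of its surroundings. Whether this can be deduced from performance alone is part of the agent structure problem \cite{altair}. Harwood, Faustino and Altair \cite{harwood} made the question quantitative. They showed that, under a uniform prior on environments with $n$ states and $m$ actions, the optimal policy for a single reward reveals exactly $n\log m$ bits.

A general environment takes many more bits than this to write down. The natural conclusion is that a specialist holds only a fragment of a world model, and that a complete model is the mark of an agent which can pursue many goals.

However, the number $n\log m$ can also be read the other way. A system of $\ell$ binary variables has $2^\ell$ states, but its laws can often be stated in a number of bits polynomial in $\ell$. A policy for such a system has room for these laws many times over. It need not use that room, since some goals are best served by a constant policy. We ask whether a \emph{typical} goal forces it to.

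We extract a model by Occam's razor: among all environments in which the agent's behaviour would be competent, we take the one with the shortest description. Suppose that the true environment has a description of $k$ bits and that the agent has regret $\delta$, averaged over starting states. Keeping $m$ and the discount rate fixed, we prove the following.
\begin{enumerate}
\item \textbf{One goal reveals nearly as much as all goals.} Add Gaussian noise of fixed size to any bounded state--action reward. In every environment, the expected error of the extracted model is at most a power of $\sqrt\delta+(k+1)/n$ (Theorem \ref{thm:main}). The error is measured on the part of the environment that optimal actions for all rewards together determine. For environments with bounded degree and no unavoidable transitions, it can be measured on the transition probabilities themselves (Theorem \ref{thm:local}). No method achieves vanishing error when $k$ is proportional to $n$ (Proposition \ref{prop:sharp}).

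\item \textbf{Transition rewards remove the structural assumptions.} If the rewards of individual transitions are perturbed too, an optimal policy reveals the transition probabilities, with vanishing average error, whenever $k=o(\sqrt n/\log^2n)$ (Theorem \ref{thm:trans}). For example, it identifies a dynamic Bayesian network exactly, with high probability, if the number of parents and the precision of the probabilities are fixed (Corollary \ref{cor:dbn}).

\item \textbf{Maximal ignorance is the worst case.} Take a uniformly random state reward, and consider deterministic environments of bounded in-degree in which different actions lead to different states. Under every prior, the optimal policy holds at least $c\,(H(X)-1)/\log n$ bits about the environment $X$. Up to the constant, this fraction is attained by a uniform prior. A corresponding bound holds for the algorithmic information in each individual environment (Theorem \ref{thm:state}).
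\end{enumerate}

The first result is the least direct. A state--action reward says nothing about where an action leads, so everything we learn comes from the agent's foresight. That same foresight couples its decisions across all states, and they cannot be treated as independent samples.

\subsection{Related work}

Richens and Everitt \cite{richens24} extract a causal model from an agent that adapts to a large family of interventions. Richens et al.\ \cite{richens25} extract transition probabilities from an agent that is competent on a large family of multi-step goals. Cifuentes \cite{cifuentes} and Nayebi \cite{nayebi} extend the second result to stochastic agents and partial observability. All of these arguments question the agent about many different tasks.

Two recent papers treat reward maximisation, and are the closest to ours after \cite{harwood}. Batra \cite{batra} determines which environments can be told apart by the optimal actions for \emph{every} reward, for rewards on states, on state--action pairs and on transitions. His classification supplies the benchmark for our first theorem. Letcher et al.\ \cite{letcher} assume access to numerical $Q$-values. One generic reward then identifies a deterministic environment, while their results for stochastic environments use more rewards as the number of possible next states grows. We use only the actions taken for one reward, and in exchange we assume a short description. Near-optimal agents, action-dependent rewards and algorithmic information were all proposed as extensions in \cite{harwood}.

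Several of our tools have well-known sources. The union bound over short descriptions is that of Blumer et al.\ \cite{blumer}, and the square-root comparison in Lemma \ref{lem:decouple} follows the style of Barron and Cover \cite{barron}. Perturbing a linear program and conditioning on its optimal basis is standard in smoothed analysis \cite{spielman}. With discount rate zero, our transition-reward problem would be a form of one-bit compressed sensing \cite{jacques}. The idea that random payoffs make choices reveal value differences underlies dynamic discrete choice \cite{hotz}. There the payoffs are redrawn at every step and the transitions are observed, whereas we draw the reward once and observe no transitions.

\section{Setup}
\subsection{Environments}

An environment $x$ is a controlled Markov process with a set $S$ of $n\ge2$ states and a set $A$ of $m\geq2$ actions. The row vector $P(s,a)$ lists the probabilities $P(t|s,a)$ of the next state. For a policy $\pi:S\to A$, the matrix $P_\pi$ has rows $P(s,\pi(s))$. Primed symbols refer to a second environment $x'$. We fix a discount rate $\gamma\in(0,1)$ and write $\Gamma=1/(1-\gamma)$.

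The direct way to compare two environments is by their average total variation distance,
\[
\Err(x,x')=\frac1n\sum_s\max_a\|P(s,a)-P'(s,a)\|_{\rm TV}\, .
\]
State--action rewards cannot always detect this distance. What they can detect is the space of potential-shaping rewards \cite{ng},
\[
U=\{(s,a)\mapsto v(s)-\gamma P(s,a)v \;:\; v\in\R^S\}\subset\R^{S\times A},
\]
which has dimension $n$. Batra's classification \cite[Section 3]{batra} says that $x$ and $x'$ have the same optimal actions for every state--action reward if and only if $U=U'$. Writing $\pr$ for orthogonal projection, we therefore define
\[
\Delta(x,x')=1-\tfrac1n\tr(\pr_U\pr_{U'})=\tfrac1n\|(I-\pr_U)\pr_{U'}\|_F^2\in[0,1]\, .
\]
This is the mean squared sine of the principal angles between $U$ and $U'$. It ignores discrepancies of rank $o(n)$, and it is automatically small when both environments have very diffuse rows. For the following environments it will turn out to control $\Err$.

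\begin{definition}
An environment is \emph{$d$-local} if every state--action pair has at most $d$ possible next states, and every state is a possible next state of at most $d$ pairs. It is \emph{steerable} if, at every state, no next state is possible under all $m$ actions. We write $\D_d$ for the deterministic $d$-local environments in which the $m$ actions at each state lead to $m$ different states.
\end{definition}

\subsection{Rewards}

Let $r_0$ be any fixed reward with $|r_0|\le1$, let $\sigma>0$, and let all the variables $g$ below be independent standard normals. We consider three kinds of random goal:
\begin{align*}
&\text{state--action rewards} && r(s,a)=r_0(s,a)+\sigma g(s,a)\, ,\\
&\text{transition rewards} && r(s,a,t)=r_0(s,a,t)+\sigma g(s,a)+\sigma g(s,a,t)\, ,\\
&\text{state rewards} && r\text{ uniform on }(0,1)^S\, .
\end{align*}
The reward is drawn once, independently of the environment, and is then fixed. Let $R(s,a)$ be the expected immediate reward in $x$, and let $V$ be the optimal discounted value function. We set
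\[
u(s,a)=V(s)-\gamma P(s,a)V,\qquad \gap(s,a)=u(s,a)-R(s,a)\ge0\, .
\]
The optimal actions are those with zero gap \cite{puterman}. Note that $u\in U$.

\subsection{Policies}

An \emph{optimal policy} is a map $S\to A$ that is optimal from every starting state. More generally, an agent may be stochastic and have memory. It has \emph{regret at most $\delta$} if its value falls short of $V$ by at most $\delta$, averaged over a uniformly random starting state.

We use only the distribution $\alpha(\cdot|s)$ of the agent's first action when started at $s$. Since it can do no better than to act optimally afterwards,
\begin{equation}\label{eq:explain}
\frac1n\sum_{s,a}\alpha(a|s)\gap(s,a)\le\delta\, .
\end{equation}
Any environment whose gaps satisfy \eqref{eq:explain} is said to \emph{explain} $\alpha$.

\subsection{Descriptions and Mutual Information}

Fix a prefix-free language for describing environments. Given $\alpha$, $r$, $\gamma$ and $\delta$, we extract an environment of shortest description that explains $\alpha$. If $x$ has a description of $k$ bits, the output lies in the set $\M$ of environments described in at most $k$ bits, and $|\M|\le2^k$.

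We will allow $\M$ to be \emph{any} set of at most $2^k$ environments, chosen independently of $r$. Let $\M(r)$ be the set of $x'\in\M$ such that some $\alpha$ is explained by both $x$ and $x'$. Our bounds cover all of $\M(r)$ at once, so they hold for every agent with regret at most $\delta$. A maximum over an empty set is taken to be zero. Throughout,
\[
\xi=\sqrt\delta+\frac{k+1}{n}\, ,\qquad \Lambda=\ln(e+1/\xi)\, .
\]

If the environment is a random variable $X$ with optimal policy $\Pi$, then $I(X;\Pi\,|\,r)$ is the mutual information studied in \cite{harwood}, averaged over the reward. We write $\log$ for $\log_2$. The constants $C,c>0$ may change from line to line, and depend only on $\gamma,m,\sigma$, and on $d$ where it appears.

\section{Results}

We begin with what the two Gaussian reward models have in common. Dividing all rewards by $\sigma$ changes no optimal policy and replaces $\delta$ by $\delta/\sigma$. In these units,
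\[
R(s,a)=\mu(s,a)+\nu(s,a)Z(s,a)\, ,
\]
where the $Z(s,a)$ are independent standard normals, $|\mu|\le1/\sigma$ and $1\le\nu\le\sqrt2$. For state--action rewards $\nu=1$, and for transition rewards $\nu^2=1+\|P(s,a)\|_2^2$. Define the \emph{threshold} $z=(u-\mu)/\nu$. Then $Z(s,a)\le z(s,a)$, with equality exactly at optimal actions.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use two standard facts: $(\ln\Phi)''\in(-1,0)$, and $\varphi/\Phi\le y+1$ on $[-y,\infty)$ for $y\geq 0$.

\begin{lemma}\label{lem:law}
The optimal policy $\Pi$ is almost surely unique. Given $\Pi=\pi$ and the variables $Z(s,\pi(s))$, the other $Z(s,a)$ are independent normals conditioned on $Z(s,a)\le z(s,a)$. The pair $(\Pi,V)$ has density
\begin{equation}\label{eq:law}
\det(I-\gamma P_\pi)\prod_s\Big[\frac{\varphi(z(s,\pi(s)))}{\nu(s,\pi(s))}\prod_{a\ne\pi(s)}\Phi(z(s,a))\Big]\, ,
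\end{equation}
where $z$ is regarded as an affine function of $V$.
\end{lemma}
\begin{proof}
Fix $\pi$. Its value $(I-\gamma P_\pi)^{-1}R_\pi$ depends only on the variables $Z(s,\pi(s))$. So do the thresholds $z^\pi$ computed from this value in place of $V$. By the Bellman equation, $\pi$ is optimal if and only if $Z(s,a)\le z^\pi(s,a)$ whenever $a\neq\pi(s)$, and then $z=z^\pi$. The variables in these inequalities are independent of $z^\pi$, which proves the first two claims. Changing variables from $R_\pi$ to the value gives \eqref{eq:law}.
\end{proof}

Now run the same reward in two environments $x$ and $x'$. Let $N$ be the number of states at which $\Pi$ and $\Pi'$ differ. For each pair $(s,a)$, hold the thresholds fixed and take a fresh copy of $(Z(s,a),Z'(s,a))$. Let $\omega(s,a)$ be the probability that this copy satisfies exactly one of $Z\le z(s,a)$ and $Z'\le z'(s,a)$. Put
\[
D=\sum_{s:\,\Pi(s)=\Pi'(s)}\ \sum_{a\ne\Pi(s)}\omega(s,a)\, .
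\]
If the decisions were independent, agreement of the two policies would have probability exponentially small in $D$. The next lemma shows that their dependence costs nothing.

\begin{lemma}\label{lem:decouple}
For any two environments and any $\lambda\in(0,1]$,
\[
\E\big[\lambda^{N}e^{D/2}\big]\le\big(1+(m-1)\lambda\big)^n\, .
\]
\end{lemma}
\begin{proof}
For events $B,B'$ of positive probability,
\begin{equation}\label{eq:events}
\frac{\PP(B\cap B')^2}{\PP(B)\PP(B')}=\Big(1-\frac{\PP(B\setminus B')}{\PP(B)}\Big)\Big(1-\frac{\PP(B'\setminus B)}{\PP(B')}\Big)\le e^{-\PP(B\triangle B')}\, .
\end{equation}
Fix policies $\pi,\pi'$, and let $\mathcal O$ be the set of pairs with $a\ne\pi(s)=\pi'(s)$. Condition on all the noise attached to pairs outside $\mathcal O$. This fixes $z^\pi$ and $z'^{\pi'}$, and hence the value that $D$ takes on the event $\{\Pi=\pi,\Pi'=\pi'\}$. It also settles all optimality inequalities outside $\mathcal O$. Those inside $\mathcal O$ are independent from pair to pair.

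Let $q$ and $q'$ be the conditional probabilities of $\Pi=\pi$ and of $\Pi'=\pi'$. Applying \eqref{eq:events} to each pair in $\mathcal O$ shows that the conditional probability of both events is at most $e^{-D/2}\sqrt{qq'}\leq e^{-D/2}(q+q')/2$. Hence
\[
\E\big[\mathbf 1\{\Pi=\pi,\Pi'=\pi'\}\,e^{D/2}\big]\le\tfrac12\PP(\Pi=\pi)+\tfrac12\PP(\Pi'=\pi')\, .
\]
Multiply by $\lambda^{\#\{s:\pi(s)\ne\pi'(s)\}}$ and sum over $\pi$ and $\pi'$. When either policy is held fixed, these weights sum to $(1+(m-1)\lambda)^n$.
\end{proof}

We will repeatedly use the following union bound. It follows from Markov's inequality, because $2^ke^{-n\xi\Lambda}\le e^{-\Lambda}\le\xi$:
\begin{equation}\label{eq:union}
\E\, e^{Y_{x'}}\le1\ \text{ for all }x'\in\M\quad\Longrightarrow\quad\PP\Big(\max_{x'\in\M}Y_{x'}>n\xi\Lambda\Big)\le\xi\, .
\end{equation}

\begin{theorem}\label{thm:thresholds}
In either Gaussian model, for every environment $x$, with probability at least $1-C\xi$ every $x'\in\M(r)$ satisfies
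\[
N\le Cn\xi\Lambda\qquad\text{and}\qquad D\le Cn\xi\Lambda^2\, .
\]
\end{theorem}
\begin{proof}
An agent can be nearly optimal in two environments with very different optimal policies only if many decisions are near ties. Lemma \ref{lem:law} makes near ties rare, which bounds $N$. Lemma \ref{lem:decouple} then bounds $D$. The details are in Appendix \ref{ap:ties}.
\end{proof}

\subsection{Proof Strategy and Notation}

Theorem \ref{thm:thresholds} turns information about actions into information about numbers: a simple explanation must make most of the $\omega(s,a)$ small. This says little about an action whose threshold is extreme, since such an action is accepted or rejected in both environments anyway. Extreme thresholds are uncommon, whatever the environment.

\begin{lemma}\label{lem:tail}
There is $L_0=L_0(\gamma,m,\sigma)\geq3$ such that, for every environment, every pair $(s,a)$ and every $L\ge L_0$,
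\[
\PP(|z(s,a)|>L)\le\exp\!\big(-L^2/(625\,\Gamma^2)\big)\, .
\]
\end{lemma}
\begin{proof}
Take $p\ge1$ so large that $m^{1/p}\le2/(1+\gamma)$ and $1/\sigma\le\sqrt p/2$. Since $\|Z\|_p\le\sqrt p$, we have $\|R(s,a)\|_p\le2\sqrt p$. Let $M=\max_s\|V(s)\|_p$, which is finite. The Bellman equation writes $V(s)$ as a maximum of $m$ variables, so $M\le m^{1/p}(2\sqrt p+\gamma M)$. This gives $M\le4\Gamma\sqrt p$, and then $\|z(s,a)\|_p\le2M+1/\sigma\le9\Gamma\sqrt p$. By Markov's inequality, $\PP(|z(s,a)|>25\Gamma\sqrt p)\le e^{-p}$.
\end{proof}

It remains to pass from $\omega$ to the environment. For state--action rewards, small $\omega$ means that $u$ is close to $u'$, and hence to $U'$. We will show that $u$ is too widely spread over $U$ for this to happen unless $U'$ is close to $U$. For transition rewards, $\omega$ controls the rows of $P$ directly. State rewards give no separate noise to each action, and need a different, local argument.

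All our errors are at most $1$. In proving an upper bound, we may therefore assume that its right-hand side is small.

\subsection{Rewards on state--action pairs}

The key fact is that $u$ is, in the following sense, as spread out over $U$ as a standard Gaussian. The bound does not depend on the discount rate.

\begin{lemma}\label{lem:spread}
For state--action rewards and any linear subspace $F\subset\R^{S\times A}$,
\[
\E\exp\!\big(-\tfrac12\dist(u,F)^2\big)\le\exp\!\big(-\tfrac14(n-\tr(\pr_U\pr_F))\big)\, .
\]
\end{lemma}
\begin{proof}
Condition on $\Pi=\pi$. The determinant in \eqref{eq:law} is then a constant, $V\mapsto u$ is a linear bijection onto $U$, and $z=u-\mu$. So $u$ has a density proportional to $e^{-f}$ on $U$, where $f$ is a sum with one term for each coordinate $(s,a)$. Each term is $-\ln\varphi$ or $-\ln\Phi$ of that coordinate of $z$, and has second derivative in $(0,1]$. Thus $\nabla^2f\preceq I$ on $U$. Also $f$ grows quadratically, because the coordinates $(s,\pi(s))$ determine $u$.

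Write $\dist(u,F)^2=\langle u,Gu\rangle$, where $G$ is a symmetric operator on $U$ with $0\preceq G\preceq I$ and $\tr G=n-\tr(\pr_U\pr_F)$. For $\lambda\in[0,1]$, let $f_\lambda=f+\frac\lambda2\langle u,Gu\rangle$ and $\Psi(\lambda)=\int_U e^{-f_\lambda}$. Let $\E_\lambda$ denote expectation under the density $e^{-f_\lambda}/\Psi(\lambda)$. Integration by parts gives
\[
\E_\lambda\big[(u-\E_\lambda u)\nabla f_\lambda^\top\big]=I\, ,\qquad \E_\lambda\big[\nabla f_\lambda\nabla f_\lambda^\top\big]=\E_\lambda\nabla^2f_\lambda\preceq I+\lambda G\, .
\]
By the matrix Cauchy--Schwarz inequality, as in the Cram\'er--Rao bound, the covariance of $u$ is at least $(I+\lambda G)^{-1}$. Therefore
\[
-\frac{d}{d\lambda}\ln\Psi=\tfrac12\E_\lambda\langle u,Gu\rangle\ge\tfrac12\tr\big(G(I+\lambda G)^{-1}\big)\ge\tfrac14\tr G\, .
\]
So $\Psi(1)/\Psi(0)\le e^{-\tr G/4}$. This is the claim conditional on $\Pi=\pi$, and we average over $\pi$.
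\end{proof}

We can now prove the main theorem, which assumes nothing about the structure of $x$ or of the candidates in $\M$.

\begin{theorem}\label{thm:main}
For state--action rewards, every environment $x$ and every set $\M$ of at most $2^k$ environments,
\[
\E\max_{x'\in\M(r)}\Delta(x,x')\le C\,\xi^{(1-\gamma)^2/6000}\, .
\]
\end{theorem}
\begin{proof}
Assume that $\xi$ is small. Define $L$ by $e^{L^2}=\xi^{-1/4}$, and let $\varepsilon=\xi^{1/(5000\Gamma^2)}$. By Lemma \ref{lem:tail}, $\PP(|z(s,a)|>L)\le\varepsilon^2$. So, except with probability $\varepsilon$, at most $\varepsilon nm$ pairs have $|z|>L$. Suppose that this holds, together with the conclusion of Theorem \ref{thm:thresholds}.

For $x'\in\M(r)$, let $J$ be the set of pairs at which $|u-u'|>\xi^{1/4}$. Here $u-u'=z-z'$ and $\omega=|\Phi(z)-\Phi(z')|$. If $a=\Pi(s)=\Pi'(s)$, then $u(s,a)=R(s,a)=u'(s,a)$, so $(s,a)\notin J$. Any pair of $J$ with $|z|\le L$ has
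\[
\omega\ge\xi^{1/4}\varphi(L+1)\ge\xi^{1/4}e^{-L^2}=\xi^{1/2}\, .
\]
Consequently
\begin{equation}\label{eq:J}
|J|\le mN+\varepsilon nm+D\xi^{-1/2}\le2\varepsilon nm\, ,\qquad \dist(u,U'+\R^J)^2\le nm\,\xi^{1/2}\, ,
\end{equation}
where $\R^J$ is the space of vectors supported on $J$.

Next, fix $x'$ and a set $J$ with $|J|\le2\varepsilon nm$, and put $F=U'+\R^J$. Since $\pr_F-\pr_{U'}$ is a projection of rank at most $|J|$, we have $n-\tr(\pr_U\pr_F)\ge n\Delta(x,x')-|J|$. There are at most $\exp(2\varepsilon nm\ln(2/\varepsilon))$ such sets $J$. Sum the bound of Lemma \ref{lem:spread} over them and apply \eqref{eq:union}. Except with probability $\xi$, every $x'\in\M$ and every such $J$ satisfy
\[
\tfrac14\big(n\Delta(x,x')-|J|\big)\le\tfrac12\dist(u,U'+\R^J)^2+2\varepsilon nm\ln(2/\varepsilon)+n\xi\Lambda\, .
\]
Combining this with \eqref{eq:J} gives $\Delta(x,x')\le C\varepsilon\ln(2/\varepsilon)$ for all $x'\in\M(r)$, except with probability $\varepsilon+C\xi$. The theorem follows.
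\end{proof}

Different environments can have the same space $U$ \cite{batra}. Steerability removes this ambiguity, and locality makes the conclusion stable.

\begin{lemma}\label{lem:rigid}
If $x$ is $d$-local and steerable, then $\Err(x,x')\le C\Delta(x,x')^c$ for every environment $x'$.
\end{lemma}
\begin{proof}
We give the case $\Delta=0$ here and the general case in Appendix \ref{ap:rigid}. Regard $e_t(s,a)=P(t|s,a)-P'(t|s,a)$ as a reward in $x$. If $U=U'$, then $e_t\in U$, so its value is the same under all policies. Under a policy that never moves to $t$, this value is nonpositive. But $\sum_te_t=0$, so all these values vanish. Hence every $e_t$ is zero.
\end{proof}

\begin{theorem}\label{thm:local}
For state--action rewards, every $d$-local steerable environment $x$ and every set $\M$ of at most $2^k$ environments,
\[
\E\max_{x'\in\M(r)}\Err(x,x')\le C\xi^{c}\, .
\]
\end{theorem}
\begin{proof}
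Combine Theorem \ref{thm:main} and Lemma \ref{lem:rigid}, using Jensen's inequality.
\end{proof}

\subsection{Rewards on transitions}

When the reward also depends on the next state, we can treat environments of any degree. Let $\theta(s,a)=\|P(s,a)-P'(s,a)\|_2\le\sqrt2$.

\begin{lemma}\label{lem:angle}
For transition rewards, if $|z(s,a)|\le L$ then $\omega(s,a)\ge\frac12\theta(s,a)\varphi(L+1)\Phi(-1)$.
\end{lemma}
\begin{proof}
Drop $(s,a)$ from the notation. We can write $Z'=Z\cos\psi+Z^\perp\sin\psi$, where $Z^\perp$ is an independent standard normal and $\psi\in[0,\pi/2]$ is the angle between the vectors $(1,P)$ and $(1,P')$. These vectors span a parallelogram of area at least $\theta$, so $\sin\psi\ge\theta/2$.

If $z'\ge z\cos\psi$, the event $\{z<Z<z+\sin\psi,\ Z^\perp<-1\}$ forces $Z>z$ and $Z'\le z'$. Otherwise, the event $\{z-\sin\psi<Z<z,\ Z^\perp>1\}$ forces $Z\le z$ and $Z'>z'$. Each event has probability at least $\varphi(L+1)\Phi(-1)\sin\psi$.
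\end{proof}

The sum $D$ counts only rejected actions, so we must check that the policy does not hide the incorrect rows by choosing them. Call $s$ \emph{contested} if $|z(s,a)|\le L$ for every $a$. This property is determined by $V$.

\begin{lemma}\label{lem:switch}
Condition on $V$ and on the optimal actions at all states other than $s$. If $s$ is contested, each action at $s$ is optimal with probability at least
\[
\kappa=\frac{\varphi(L)}{\sqrt2\,m\Gamma(L+1)}\, .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:law}, the probability of action $a$ is proportional to $\det(I-\gamma P_\pi)$ times $\varphi(z)/(\nu\Phi(z))$, evaluated at $(s,a)$. The second factor lies between $\varphi(L)/\sqrt2$ and $L+1$. The $(s,s)$ entry of $(I-\gamma P_\pi)^{-1}$ lies in $[1,\Gamma]$. By Cramer's rule it equals a minor, which does not depend on $\pi(s)$, divided by the determinant. So changing $\pi(s)$ changes the determinant by a factor of at most $\Gamma$.
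\end{proof}

\begin{theorem}\label{thm:trans}
Let every row of $x$ have at most $b$ nonzero entries, where $b=n$ is allowed. For transition rewards and every set $\M$ of at most $2^k$ environments,
\[
\E\max_{x'\in\M(r)}\Err(x,x')\le C\big(\sqrt b\,\xi\Lambda^2\big)^{(1-\gamma)^2/2500}\, ,
\]
where $C$ does not depend on $b$.
\end{theorem}
\begin{proof}
Assume that $\chi=\sqrt b\,\xi\Lambda^2$ is small, and define $L$ by $e^{4L^2}=1/\chi$. Fix $x'$. At each state, let $a_s$ maximise $\theta(s,\cdot)$ and let $\theta_s$ be the maximum. Put
\[
\Theta=\sum_{s\text{ contested}}\theta_s\, ,\qquad Y=\sum_{s\text{ contested}}\tfrac12\theta_s\mathbf 1\{\Pi(s)\ne a_s\}\, .
\]
Condition on $V$ and reveal the optimal actions one at a time. Lemma \ref{lem:switch}, with the inequality $1-e^{-y}\ge y/2$ on $[0,1]$, gives $\E[e^{-Y}\,|\,V]\le e^{-\kappa\Theta/4}$. By \eqref{eq:union}, except with probability $\xi$, every $x'\in\M$ satisfies $\kappa\Theta/4\le Y+n\xi\Lambda$.

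By Lemma \ref{lem:angle}, $Y\le N+D/(\varphi(L+1)\Phi(-1))$. Theorem \ref{thm:thresholds} now shows that, except with probability $C\xi$, every $x'\in\M(r)$ satisfies $\Theta\le Ce^{2L^2}n\xi\Lambda^2$.

Total variation is the sum of the positive entries of $P(s,a)-P'(s,a)$, so it is at most $\sqrt b\,\theta(s,a)$. Contested states therefore contribute at most $Ce^{2L^2}\chi=C\sqrt\chi$ to $\Err$. By Lemma \ref{lem:tail}, the expected fraction of other states is at most $m\chi^{1/(2500\Gamma^2)}$.
\end{proof}

If the candidates are well separated, approximate recovery becomes exact. As an example, consider \emph{dynamic Bayesian networks} on $S=\{0,1\}^\ell$. Given the current state and action, the next bits are independent. Each is $1$ with a probability that is a multiple of $1/q$ and depends only on the action and on at most $j$ current bits.

\begin{corollary}\label{cor:dbn}
Fix $j$ and $q$, and let $X$ have any prior on these networks. For transition rewards, $X$ can be recovered exactly from $\Pi$ and $r$ except with probability exponentially small in $\ell$. Moreover $I(X;\Pi\,|\,r)=H(X)-o(1)$ as $\ell\to\infty$.
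\end{corollary}
\begin{proof}
There are at most $2^k$ networks, with $k=O(\ell\log\ell)$. If two of them are different environments, then for some action and some bit their probabilities differ by at least $1/q$ on a set of states specified by at most $2j$ bits. So they have $\Err\ge4^{-j}/q$. With $\delta=0$ and $b=n=2^\ell$, the bound in Theorem \ref{thm:trans} is exponentially small in $\ell$. Markov's inequality gives the first claim, and Fano's inequality gives the second.
\end{proof}

\subsection{Rewards on states}

We now return to the rewards $r:S\to(0,1)$ of \cite{harwood}, and restrict to environments in $\D_d$. The optimal policy is almost surely unique. Indeed, a tie requires two different states to have the same value under some policy, which confines $r$ to finitely many hyperplanes. Let $\Ham(x,x')$ be the number of states at which $x$ and $x'$ differ.

\begin{lemma}\label{lem:witness}
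For state rewards and $x,x'\in\D_d$, the probability that $x$ and $x'$ have a common optimal policy is at most $e^{-c\Ham(x,x')}$.
\end{lemma}
\begin{proof}
Suppose that action $a$ at $s$ leads to $t$ in $x$ and to $t'\ne t$ in $x'$. Consider the reward $w$ which is $-1/4$ at $t$, is $1/(8\Gamma)$ at $t'$, and is zero elsewhere. Values here include the reward of the starting state.

In both environments it is always possible to avoid moving to $t$. In $x$, every state other than $t$ therefore has value at least $0$, while $t$ has value at most $-1/8$. In $x'$ we have $V'(t')\ge1/(8\Gamma)$. Every other state has value at most $\gamma V'(t')$, since no positive reward is collected before reaching $t'$. Thus $a$ leads to the worst successor of $s$ in $x$ and to the best one in $x'$, each time by a margin of at least $1/(8\Gamma^2)$.

Let $\zeta=1/(40\Gamma^3)$, and choose $T$ with $\gamma^T\le\zeta$. Let $B(s)$ be the set of states reachable from $s$ within $T$ steps in $x$ or within $T$ steps in $x'$. Let $E_s$ be the event that $r$ is within $\zeta$ of $\frac12+w$ on $B(s)$. On this event, the values of the successors of $s$ differ from those for $\frac12+w$ by at most $\Gamma\zeta+\Gamma\gamma^T\le1/(20\Gamma^2)$. Both margins survive, so there is no common optimal policy.

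Put $\beta=2d^{T+1}$. Each $B(s)$ has at most $\beta$ elements, and each state lies in at most $\beta$ of these sets. We can therefore choose at least $\Ham(x,x')/\beta^2$ differing states whose sets $B(s)$ are disjoint. Their events $E_s$ are independent, and each has probability at least $\zeta^\beta$.
\end{proof}

Let $K$ denote prefix Kolmogorov complexity \cite{livitanyi}, with the binary digits of $r$ supplied as an oracle when we condition on it.

\begin{theorem}\label{thm:state}
The following hold for state rewards and every $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $x\in\D_d$, and let $\M\subset\D_d$ have at most $2^k$ elements. With probability at least $1-\eta$, every $x'\in\M$ that shares an optimal policy with $x$ has
\[
\Ham(x,x')\le C(k+\log(2/\eta))\, .
\]
This remains true if the uniform reward is replaced by a suitable random reward that can be described in $C(k+\log(2/\eta))\log n$ bits.
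\item[(ii)] For every prior on $\D_d$,
\[
I(X;\Pi\,|\,r)\ge c\,\frac{H(X)-1}{\log n}\, .
\]
\item[(iii)] Let $\gamma$ be rational. For every $x\in\D_d$, with probability at least $1-\eta$,
\[
K(x\,|\,r)-K(x\,|\,\Pi,r)\ge c\,\frac{K(x)}{\log n}-C\log(n/\eta)\, .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim in (i) is a union bound over Lemma \ref{lem:witness}. The second claim and (iii) are proved in Appendix \ref{ap:algorithmic}.

For (ii), write $I=I(X;\Pi\,|\,r)=H(\Pi\,|\,r)$. Let $X'$ be an independent sample from the posterior of $X$ given $(\Pi,r)$. Let $p$ be the conditional probability, given $r$, of the observed policy, so that $\E[-\log p]=I$. Let $\E_0$ be expectation under the law that makes $X,X',r$ independent with the same marginals. The actual law has density $\mathbf 1\{\Pi=\Pi'\}/p$ with respect to it. By Jensen's inequality and Lemma \ref{lem:witness},
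\[
c\,\E\Ham(X,X')-I\ln2\le\ln\E\big[p\,e^{c\Ham}\big]=\ln\E_0\big[\mathbf 1\{\Pi=\Pi'\}e^{c\Ham}\big]\le0\, .
\]
Given $X'$, we can describe $X$ by listing the differing states and their successors. This is a prefix code of length at most $1+C\Ham(X,X')\log n$. Hence
\[
H(X)-I=H(X\,|\,\Pi,r,X')\le H(X\,|\,X')\le1+CI\log n\, . \qedhere
\]
\end{proof}

The factor $1/\log n$ cannot be improved. Take $S=\mathbb Z_n$ and $A=\{1,\dots,m\}$, and let action $a$ send $s$ to $\tau(s)+a$ for a uniformly random permutation $\tau$. Then $H(X)=\log n!$, while the policy carries at most $n\log m$ bits. The need for a short description is also real.

\begin{proposition}\label{prop:sharp}
Let $n\ge6m$, $1\le j\le n/2$ and $d=2m^2+m$. There is a set of $2^k$ environments in $\D_d$, with $k=j\log(2m)$, that has the following property. Let $X$ be uniform on this set. For any reward of the three kinds, there is a choice of optimal policy such that every estimate $\hat X$ made from the policy and the reward satisfies $\E\Err(X,\hat X)\ge j/(2n)$.
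\end{proposition}
\begin{proof}
Take a core $\mathbb Z_{n-j}$ on which action $a\in\{1,\dots,m\}$ sends $i$ to $i+a$. Add $j$ further states. From the $i$-th of these, action $a$ leads to the core state $i+a+y_i$, where $y_i\in\{1,\dots,2m\}$. Break ties in favour of the smallest action.

The added states have no predecessors, so $y_i$ affects the policy only at the $i$-th of them. With everything else fixed, the $2m$ values of $y_i$ therefore produce at most $m$ different estimates. On average over $y_i$, the estimate gives the true successor under action $1$ probability at most $1/2$.
\end{proof}

These environments are local and steerable. By Lemma \ref{lem:rigid}, $\E\Delta(X,\hat X)$ is also bounded away from zero when $j$ is proportional to $n$. So the condition $k=o(n)$ cannot be weakened in Theorem \ref{thm:main} or Theorem \ref{thm:local}.

\section{Conclusion}

The $n\log m$ bits in an optimal policy are a small part of an arbitrary environment, but they can be all of a compressible one. For a randomly perturbed goal, and an environment described in $o(n)$ bits, the simplest explanation of a nearly optimal agent approaches the true environment in the distance $\Delta$. Under the further conditions of Theorems \ref{thm:local} and \ref{thm:trans}, it also approaches the true transition probabilities. In these settings a specialist reveals a world model without ever being given a second task.

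The results have several limitations. They concern most rewards rather than all, and regret is averaged over all starting states. The bounds are asymptotic in $n$, and their constants deteriorate very quickly as $\gamma\to1$ or $\sigma\to0$. The extraction procedure needs the reward and searches through descriptions. As in \cite{harwood}, we show that the information is present, and not that the agent represents or uses it in any particular way.

We have treated state rewards only in deterministic environments, and the stochastic case remains open. It would also be useful to know when extraction can be done efficiently, and whether it is possible when the reward is concise but unknown.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:thresholds}}\label{ap:ties}

We may assume that $\xi\le1$. Call $s$ a \emph{near tie} if some action other than $\Pi(s)$ has gap less than $\xi$, and let $W$ be the number of near ties. Put $y=\sqrt{2\Lambda}$. Since $\gap\ge z-Z$, we have $W\le W_1+W_2$. Here $W_1$ counts the pairs with $Z<-y$, and $W_2$ counts the pairs with $a\ne\Pi(s)$ and $\max(z-\xi,-y)\le Z\le z$.

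The variable $W_1$ is binomial, with success probability $\Phi(-y)\le\xi$. For $W_2$, condition as in Lemma \ref{lem:law}. The pairs are then counted independently. Each is counted with probability at most the integral of $\varphi/\Phi$ over a subinterval of $[-y,\infty)$ of length $\xi$, and so at most $\xi(y+1)\le3\xi\Lambda$. Thus
\[
\E e^{W/2}\le\big(\E e^{W_1}\,\E e^{W_2}\big)^{1/2}\le e^{Cn\xi\Lambda}\, .
\]
This holds in every environment. By \eqref{eq:union}, except with probability $2\xi$, the number of near ties is at most $Cn\xi\Lambda$ in $x$ and in every $x'\in\M$.

Let $x'\in\M(r)$, and let $\alpha$ be explained by both environments. Suppose that $\Pi(s)\ne\Pi'(s)$ and that $s$ is a near tie in neither. Then every action at $s$ has $\gap+\gap'\ge\xi$. Adding the two inequalities \eqref{eq:explain}, in our rescaled units, gives
\[
N\le W+W'+\frac{2n\delta}{\sigma\xi}\le Cn\xi\Lambda\, .
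\]
Finally, apply Lemma \ref{lem:decouple} with $\lambda=\xi$, followed by \eqref{eq:union}. Except with probability $\xi$, every $x'\in\M$ satisfies
\[
D/2\le N\ln(1/\xi)+nm\xi+n\xi\Lambda\, .
\]
For $x'\in\M(r)$, the right-hand side is at most $Cn\xi\Lambda^2$. \qed

\section{Proof of Lemma \ref{lem:rigid}}\label{ap:rigid}

The case $\Delta=0$ has been proved, so we may assume that $\Delta$ is positive and small. For $f\in\R^{S\times A}$ and a policy $\rho:S\to A$, let $f^\rho(s)$ be the value in $x$ of $\rho$ for the reward $f$. If $f\in U$, the sum defining this value telescopes, and $f^\rho$ does not depend on $\rho$. Let
\[
f_t(s,a)=\mathbf 1\{s=t\}-\gamma P(t|s,a)\, ,
\]
and define $f_t'$ in the same way from $x'$. Then $f_t\in U$, $f'_t\in U'$ and $f_t'-f_t=\gamma e_t$, where $e_t=P(t|\cdot)-P'(t|\cdot)$.

\paragraph{Approximating $e_t$ by an element of $U$.}
Fix $q\ge m$, and call $t$ a \emph{hub} if $\sum_{s,a}P'(t|s,a)>q$. There are at most $nm/q$ hubs. Form the matrix whose columns are the $f_t'$ for the other states $t$. Its absolute row sums are at most $2$ and its absolute column sums are at most $2q$, so its operator norm is at most $2\sqrt q$.

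Let $h_t=(I-\pr_U)f_t'$, and let $\zeta(s,a)$ be the maximum of $|h_t(s,a)|$ over non-hubs $t$. The bound on the operator norm and the definition of $\Delta$ give
\[
\zeta\le2\sqrt q\, ,\qquad\sum_{s,a}\zeta(s,a)^2\le4qn\Delta\, .
\]
Let $\zeta^*$ be the optimal value in $x$ for the reward $\zeta$. For any policy $\rho$, the column sums of $P_\rho$ are at most $d$. From a uniform starting state, the expected reward at time $i$ is therefore at most $2\sqrt q\min(1,d^i\sqrt\Delta)$. Choose $\lambda\in(0,1]$ with $\gamma d^\lambda<1$. Since $\min(1,y)\le y^\lambda$, summing over $i$ gives
\begin{equation}\label{eq:zeta}
\frac1n\sum_s\zeta^*(s)\le C\sqrt q\,\Delta^{\lambda/2}\, .
\end{equation}

\paragraph{Using steerability.}
Let $t$ be a non-hub. Since $\gamma e_t-h_t\in U$, the values of $e_t$ from $s$ under any two policies differ by at most $2\zeta^*(s)/\gamma$. By steerability, some policy uses only actions with $P(t|s,a)=0$. Under that policy the value of $e_t$ is nonpositive. Hence, for every $\rho$,
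\begin{equation}\label{eq:onesided}
e_t^\rho(s)\le2\zeta^*(s)/\gamma\, .
\end{equation}
Let $B(s)$ be the set of states reachable from $s$ in $x$ within $T$ steps, and put $\beta=(md)^{T+1}$. Each $B(s)$ has at most $\beta$ elements, and each state lies in at most $\beta$ of these sets.

Since $e_t\le P(t|\cdot)$, the positive parts of the $e_t^\rho(s)$ sum to at most $\Gamma$ over all $t$, and to at most $\Gamma\gamma^T$ over $t\notin B(s)$. Together with \eqref{eq:onesided} and $\sum_te_t=0$, this gives
\[
\tfrac12\sum_t|e_t^\rho(s)|\le Y(s):=\frac{2\beta}{\gamma}\zeta^*(s)+\Gamma\gamma^T+\Gamma\,\mathbf 1\{B(s)\text{ contains a hub}\}\, .
\]

\paragraph{Recovering the rows.}
Let $\rho$ choose at each state the action with the largest total variation error. The Bellman equation for $\rho$ reads $e_t(s,\rho(s))=e_t^\rho(s)-\gamma(P_\rho e_t^\rho)(s)$. So the error at $s$ is at most $Y(s)+(P_\rho Y)(s)$. Averaging over $s$ and using \eqref{eq:zeta},
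\[
\Err(x,x')\le\frac{1+d}{n}\sum_sY(s)\le C\big(\beta\sqrt q\,\Delta^{\lambda/2}+\gamma^T+\beta/q\big)\, .
\]
Take $q=\Delta^{-\lambda/2}$, and let $T$ be the largest integer with $\beta\le\Delta^{-\lambda/8}$. Each of the three terms is then at most $C\Delta^c$. \qed

\section{Completing the Proof of Theorem \ref{thm:state}}\label{ap:algorithmic}

\paragraph{Concise rewards.}
We use the moment method for limited independence \cite{bellare}, with $\zeta$ and $\beta$ as in Lemma \ref{lem:witness}. Let $j$ be the least even integer with $j\ge k+\log(2/\eta)$, and let $Q$ be the least power of two with $Q\ge1/\zeta$. Let the values $r(s)$ be $\beta j$-wise independent and uniform on the midpoints of $Q$ equal subintervals of $(0,1)$. Such values can be read from a random polynomial of degree less than $\beta j$ over the smallest binary field with at least $\max(n,Q)$ elements. This polynomial is described in $Cj\log n$ bits.

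The proof of Lemma \ref{lem:witness} supplies $J\ge\Ham(x,x')/\beta^2$ events, each of which excludes a common optimal policy. They are now $j$-wise independent, and each still has probability at least $p=\zeta^\beta$. The $j$-th central moment of the number that occur is the same as for independent events, and so is at most $(jJ)^{j/2}$. The probability that none occurs is therefore at most $(j/(p^2J))^{j/2}$. This is at most $2^{-j}$ once $\Ham(x,x')\ge4j\beta^2/p^2$. A union bound over $\M$ completes the proof of (i).

\paragraph{Algorithmic information.}
Let $k=K(x)\le Cn\log n$. Let $\mathcal S$ be the set of $x'\in\D_d$ with $K(x')\le k$ that have the same optimal policy as $x$. Write $|\mathcal S|=2^{k-i}$, where $i\ge0$. By Lemma \ref{lem:witness} and Markov's inequality, with probability at least $1-\eta/2$,
\[
\sum_{x'\in\mathcal S}e^{c\Ham(x,x')}\le2^{k+1}/\eta\, .
\]
At least half of the members of $\mathcal S$ then have $e^{c\Ham(x,x')}\le2^{i+2}/\eta$. At most $n^{(m+2)j}$ deterministic environments differ from $x$ in at most $j$ states. It follows that $k-i-1\le C(i+\log(2/\eta))\log n$, and so
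\[
i\ge ck/\log n-C\log(2/\eta)\, .
\]
Almost surely, every environment in $\D_d$ has a unique optimal policy. Its optimality is then a finite set of strict inequalities, which can be verified from finitely many digits of $r$. So $\mathcal S$ can be enumerated from $k$, $\Pi$ and $r$. Describing $x$ by its position in this enumeration gives
\[
K(x\,|\,\Pi,r)\le k-i+C\log n\, .
\]
Finally, $x\mapsto\E\,2^{-K(x|r)}$ is a lower semicomputable semimeasure. By the coding theorem \cite{livitanyi}, it is at most a constant times $2^{-K(x)}$. Markov's inequality gives $K(x\,|\,r)\ge k-\log(2/\eta)-C$ with probability at least $1-\eta/2$. Subtracting the two bounds proves (iii). \qed

\end{document}
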